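\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sc}{\mathcal S}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\begin{document}

\title{Converse theorems for regression models under loss of identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit law of the difference of sums of square errors (SSE) is usually derived from a Donsker condition on the generalized derivative functions. We ask what can be deduced in the other direction, for an arbitrary family of regression functions and an unbounded noise with finite variance. For uniformly bounded families, a difference of SSE of order $a_n$ forces the least squares estimator to converge at the rate $a_n/\sqrt n$, and this is sharp. In particular, tightness alone gives the parametric rate. We then give necessary and sufficient conditions for the limit law. For conic models, convergence in law of this one real statistic is equivalent to the Donsker property. For neural networks with any continuous transfer function and free output weights, tightness at every width is equivalent to the Donsker property at every width.
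\end{abstract}
\maketitle

\section{Introduction}
This paper asks whether the conditions used to find the asymptotic law of the sum of square errors (SSE) are necessary. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair satisfying
\[
Y=f_0(X)+\eps,
\]
where $X$ has law $Q$ and $f_0$ belongs to a family $\F\subset\mathcal L^2(Q)$. We write $\|\cdot\|$ for the norm of $\mathcal L^2(Q)$ and $Q_n$ for the empirical law of the inputs. The following assumption is in force unless the contrary is stated.
\begin{description}
\item[H] The noise $\eps$ is independent of $X$, has mean $0$ and variance $\sigma^2<\infty$, and is bounded neither above nor below.
\end{description}
Put $\G=\F-f_0$. The function $f_0+g$ improves on the SSE of $f_0$ by
\[
L_n(g)=\sum_{t=1}^n\left(2\eps_tg(X_t)-g(X_t)^2\right),
\]
and the difference of SSE is $\Delta_n=\sup_{g\in\G}L_n(g)$.

To handle models whose parameters are not identifiable, \cite{Ryn} works with the set $\Sc$ of generalized derivative functions $d_f=(f-f_0)/\|f-f_0\|$. With $W_n(h)=n^{-1/2}\sum_t\eps_th(X_t)$ and $0/0=0$, his basic inequality reads
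\begin{equation}\label{ryn}
\Delta_n\le T_n:=\sup_{d\in\Sc}\frac{W_n(d)^2}{Q_nd^2}.
\end{equation}
Let $\D$ be the set of limits of $d_f$ as $f\to f_0$, and let $W$ be the centered Gaussian process with covariance $\sigma^2Q(hh')$. If $\eps\Sc$ is a Donsker class and each element of $\D$ is reached along a path, his argument gives
\begin{equation}\label{limit}
\Delta_n\Rightarrow\sup_{d\in\D}W(d)_+^2 .
\end{equation}
We have inserted the positive part, which is needed when $\D\ne-\D$. We have also placed the Donsker condition on $\eps\Sc$. It is equivalent to the condition on $\Sc$ when $\int_0^\infty P(|\eps|>u)^{1/2}du<\infty$; see Section 2.9 of \cite{VW}.

Suppose that we know only the conclusion (\ref{limit}), or only that $\Delta_n$ is tight. How much of the regularity used in the proof can be recovered? One might expect very little. The statistic is a single number and involves only the values of the functions at the sample points. Moreover, in (\ref{ryn}) a large numerator can be hidden by a large denominator. We obtain three answers, with no parametrization and no entropy condition.
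\begin{enumerate}
\item If $\G$ is uniformly bounded, every least squares estimator (LSE) $\hat f$ satisfies
\begin{equation}\label{main}
E\sqrt n\,\|\hat f-f_0\|\le C\Big(1+\max_{m\le n}E\Delta_m\Big),
\end{equation}
and there is a version in probability. So $\Delta_n=O_P(1)$ implies the rate $n^{-1/2}$, and $\Delta_n=o_P(\sqrt n)$ implies consistency. The inequality is sharp (Theorem \ref{rate} and Proposition \ref{sharp}).
\item For such a model, (\ref{limit}) implies a limit theorem for $\sqrt n(\hat f-f_0)$ in $\mathcal L^2(Q)$. A special case is a converse of Wilks' theorem. For symmetric noise, (\ref{limit}) is equivalent to the rate $n^{-1/2}$ together with a local Donsker property (Theorems \ref{lse} and \ref{iff}).
\item For every model, $T_n$ is tight if and only if $\sup_\Sc|W_n|$ is tight. For conic models, (\ref{limit}) holds with a continuous $W$ if and only if $\eps\Sc$ is Donsker (Theorem \ref{tight} and Corollary \ref{donsker}).
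\end{enumerate}

Sufficient conditions for limits like (\ref{limit}) go back to \cite{Chernoff}. Under loss of identifiability they are given by \cite{DG}, \cite{Gassiat} and \cite{Liu}, and recently by \cite{Ekvall}. In the other direction, \cite{Hartigan} and \cite{Fukumizu} prove divergence by exhibiting many nearly orthogonal \emph{fixed} directions. That argument sees only the limiting Gaussian process. We extend it to directions selected by the sample.

The closest results to (\ref{main}) that we know compare the true and empirical excess risks under structural assumptions. \cite{Saumard} proves their equivalence in linear models. \cite{LRS} bound the risk by an offset complexity of the same form as $\Delta_n$, for the LSE on a convex class and for a different estimator otherwise. \cite{GW} give necessary and sufficient entropy conditions for consistency of the LSE in the empirical norm. For real variables, the converse of the self-normalized central limit theorem is due to \cite{GGM}, and \cite{Li} treat triangular arrays. \cite{BGR} study self-normalized empirical processes under bracketing conditions. We know of no earlier converse for such processes or for (\ref{limit}).

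Section 2 treats bounded models. Section 3 proves the necessity of the Donsker property, and Section 4 applies the results to networks with redundant hidden units.

\section{From the SSE to the least squares estimator}
We assume that $\F=\{f_\theta\}$, where $\theta$ and $x$ range over standard Borel spaces and $f_\theta(x)$ is jointly measurable. Suprema are then universally measurable, and so are the selections made below, by the Jankov--von Neumann theorem.

\begin{definition}
The model is \emph{bounded} if, for some $B>0$, $|g|\le B$ for all $g\in\G$. It is \emph{conic} if $\G=\{sd:s\in\R,\ d\in\Sc\}$; in that case $\Delta_n=T_n$. An LSE is any $\hat f=f_0+\hat g\in\F$ with $L_n(\hat g)\ge0$ and $L_n(\hat g)=\Delta_n+o_P(1)$. Its error $\|\hat g\|$ is at most
\[
\rho_n=\sup\{\|g\|:g\in\G,\ L_n(g)\ge0\}.
\]
\end{definition}

For $v\in\R^n$ and $I\subset\{1,\dots,n\}$ we put $|v|_I^2=\sum_{t\in I}v_t^2$ and $\langle\eps,v\rangle=\sum_t\eps_tv_t$. For a function we put $|g|_I^2=\sum_{t\in I}g(X_t)^2$ and $|g|_n^2=nQ_ng^2$. A \emph{$q$-subset} contains each index with probability $q$, independently of everything else. The letters $e_t$ denote independent Rademacher signs.

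\subsection{Lower bound for the difference of SSE}
In this subsection, constants depend only on $B$ and the law of $\eps$. The first lemma shows that a model which overfits little cannot concentrate a function on a sparse random part of the sample.

\begin{lemma}\label{sparse}
There are constants $q\in(0,1)$ and $C$ with the following property. Let $0\in V\subset[-B,B]^n$, and let $u\ge0$ satisfy
\[
P\Big(\sup_{v\in V}\big(2\langle\eps,v\rangle-|v|^2\big)\le u\Big)\ge\tfrac12 .
\]
Then, for a $q$-subset $I$,
\[
E\sup_{v\in V}\big(|v|_I^2-|v|_{I^c}^2\big)\le C(1+u).
\]
\end{lemma}
\begin{proof}
We may assume that $V$ is closed. Let $A=64B$. By H, there is an $A'$ such that $\eps$ charges both $[A,A']$ and $[-A',-A]$. Some mixture $\nu$ of the two conditional laws is centered. For a small $q\le1/16$, the law of $\eps$ is $q\nu+(1-q)\nu'$, where $\nu'$ is a centered probability with variance at most $2\sigma^2$. So we can write
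\[
\eps_t=\delta_ty_t+(1-\delta_t)z_t,
\]
with independent $\delta_t=\one\{t\in I\}$, $y_t\sim\nu$ and $z_t\sim\nu'$. Put $V_R=\{v\in V:|v|\le R\}$ and
\[
M_R=\sup_{v\in V_R}\sum_t\delta_ty_tv_t,\qquad Z_R=\sup_{v\in V_R}\sum_t\delta_tv_t^2 .
\]

Let $\hat v$, a function of $(\delta,y)$, attain $M_R$. Resampling $(\delta_t,y_t)$ lowers $M_R$ by at most $2A'|\hat v_t|$, so the Efron--Stein inequality gives $\operatorname{Var}M_R\le4A'^2R^2$. Given $(\delta,y)$, the sum $\sum_t(1-\delta_t)z_t\hat v_t$ is centered with variance at most $2\sigma^2R^2$. Hence $\langle\eps,\hat v\rangle$ has mean $EM_R$ and variance at most $C_1^2R^2$, where $C_1^2=4A'^2+2\sigma^2$. By assumption it is at most $(u+R^2)/2$ with probability at least $1/2$. Chebyshev's inequality gives
\[
EM_R\le\tfrac12(u+R^2)+2C_1R\le R^2\qquad\text{for }R^2\ge R_0^2:=2u+64C_1^2 .
\]

Outside $(-A,A)$, a convex function $\varphi$ lies above the line through its values at $\pm A$. Since $y_t$ is centered and $|y_t|\ge A$, this gives $E\varphi(Ae_t)\le E\varphi(y_t)$. We use symmetrization, then the contraction principle (Section 4.2 of \cite{LT}), then this comparison in each coordinate. For $R\ge R_0$ we get
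\begin{align*}
EZ_R&\le qR^2+2E\sup_{V_R}\sum_te_t\delta_tv_t^2
\le qR^2+4B\,E\sup_{V_R}\sum_te_t\delta_tv_t\\
&\le qR^2+\frac{4B}{A}EM_R\le\frac{R^2}8 .
\end{align*}

The variable $Z=Z_R/B^2$ is self-bounding: deleting one index lowers it by an amount in $[0,1]$, and these amounts add up to at most $Z$. Therefore $Ee^Z\le\exp((e-1)EZ)$, by Theorem 6.12 of \cite{BLM}. It follows that
\[
E(Z_R-R^2/4)_+\le B^2\exp\big(-R^2/(30B^2)\big).
\]
If $R^2/2<|v|^2\le R^2$, then $|v|_I^2-|v|_{I^c}^2=2|v|_I^2-|v|^2\le2(Z_R-R^2/4)$. The vectors with $|v|\le R_0$ contribute at most $R_0^2$. Since $R_0\ge B$, summing over $R^2=2^jR_0^2$, $j\ge1$, ends the proof.
\end{proof}

\begin{theorem}\label{rate}
For every bounded model, every $n$ and every $s>0$,
\[
E\min(\sqrt n\rho_n,s)\le C\Big(1+\max_{m\le n}E\min(\Delta_m,s)\Big).
\]
In particular (\ref{main}) holds. If $\Delta_n=O_P(a_n)$ for a nondecreasing sequence $a_n\ge1$, then $\rho_n=O_P(a_n/\sqrt n)$. If $\Delta_n=o_P(\sqrt n)$, then $\rho_n=o_P(1)$.
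\end{theorem}
\begin{proof}
Call a nonnegative variable \emph{controlled} if it satisfies the inequality claimed for $\sqrt n\rho_n$. Variables with mean at most a constant are controlled, and so are sums and constant multiples of controlled variables. If $\zeta$ is controlled, then so is $\xi$ in each of two cases: when $P(\xi>x)\le CP(\zeta>x)$ for all $x\ge0$, and, by Jensen's inequality, when a conditional mean of $\xi$ is at most $\zeta$.

\emph{Step 1: two parts of the sample.} Let $u_n$ be the smallest conditional median of $\Delta_n$ given the inputs. Then $P(u_n>x)\le2P(\Delta_n>x)$. By Lemma \ref{sparse}, applied conditionally on the inputs,
\begin{equation}\label{gamma}
\Gamma_n=\sup_{g\in\G}\big(|g|_I^2-|g|_{I^c}^2\big)
\end{equation}
is controlled, where $I$ is a $q$-subset.

\emph{Step 2: the true norm.} Fix $g$ and $I$, and let $\mu=\#I\,\|g\|^2$. The variable $|g|_I^2$ has mean $\mu$ and variance at most $B^2\mu$, so
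\[
P\big(|g|_I^2<\mu/2-B^2\big)\le\frac{B^2\mu}{(\mu/2+B^2)^2}\le\frac12 .
\]
Let $U'=\sup_g\big(\frac12\#I\,\|g\|^2-|g|_{I^c}^2\big)$. Selecting $g$ as a function of $I$ and $(X_t)_{t\notin I}$, we get $P(U'>x+B^2)\le2P(\Gamma_n>x)$. Moreover
\[
U_n:=\sup_{g\in\G}\Big(\frac q4\,n\|g\|^2-|g|_n^2\Big)\le U'+nB^2\one\{\#I<qn/2\},
\]
and the last term has bounded mean. So $U_n$ is controlled.

\emph{Step 3: halving the sample.} Write $\ell_t(g)=g(X_t)(2\eps_t-g(X_t))$ and
\[
H_n=\sup\Big\{\Big(\sum_t\ell_t(g)^2\Big)^{1/2}:g\in\G,\ L_n(g)\ge0\Big\}.
\]
On the event $H_n>x$, select a $g$ which witnesses it. Let $I'=\{t:e_t=1\}$. By the Paley--Zygmund inequality and symmetry, $\sum_te_t\ell_t(g)>x/2$ with conditional probability at least $3/32$. In that case
\[
\sum_{t\in I'}\ell_t(g)=\frac12\Big(L_n(g)+\sum_te_t\ell_t(g)\Big)>\frac x4 .
\]
Let $\Delta_{I'}$ be the difference of SSE of the subsample $I'$. We have shown that $P(H_n>x)\le11P(4\Delta_{I'}>x)$. Given $I'$, the variable $\Delta_{I'}$ has the law of $\Delta_{\#I'}$. Hence $H_n$ is controlled.

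\emph{Step 4: conclusion.} Let $J=\{t:|\eps_t|>B\}$ and $q'=P(|\eps|>B)>0$. The set $J$ is independent of the inputs, so the analogue $U_J$ of $U_n$ on this subsample is controlled. For $t\in J$ we have $|\ell_t(g)|\ge B|g(X_t)|$. Therefore
\[
\frac q4\,\#J\,\rho_n^2\le H_n^2/B^2+U_J ,
\]
which gives
\[
\sqrt n\rho_n\le C(1+H_n+U_J)+B\sqrt n\,\one\{\#J<q'n/2\}.
\]
The right side is controlled.

To obtain (\ref{main}), let $s\to\infty$. For the last two statements, divide the inequality by $s$, and take either $s=Ma_n$ with $M$ large or $s=\sqrt n$.
\end{proof}

In a linear model, $n\|\hat f-f_0\|^2$ has the order of $\Delta_n$, whereas the theorem allows the order of $\Delta_n^2$. The square cannot be avoided.

\begin{proposition}\label{sharp}
For every $\alpha\in[0,1/2]$ there is a bounded model with $E\Delta_n=O(n^\alpha)$ in which, for some $c>0$, every LSE satisfies
\[
\liminf_nP\big(\sqrt n\|\hat f-f_0\|\ge cn^\alpha\big)>0 .
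\]
\end{proposition}
\begin{proof}
Let $X$ be uniform on $[0,1]$, and put $\mu=E\eps^-$, where $\eps^-=\max(-\eps,0)$. Suppose first that $\alpha<1/2$, and let $\gamma=1/(1-2\alpha)$. For $0\le r\le\min(1,4\mu)$, put $s_r=(r-r^\gamma)/(4\mu)$. Let $\G$ consist of the functions $g=r(1-2\cdot\one_A)$, where $A$ is a finite union of intervals in $[0,s_r]$. Thus $|g|=r$ everywhere.

The best set $A$ contains exactly the inputs in $[0,s_r]$ with negative noise. Hence
\[
\max_AL_n(g)=2r\sqrt nZ_n(s_r)-nr^{1+\gamma},
\]
where
\[
Z_n(s)=\frac1{\sqrt n}\sum_t\big(\eps_t+2\eps_t^-\one\{X_t\le s\}-2\mu s\big).
\]
By symmetrization and L\'evy's inequality, $Z_n^*=\sup_s|Z_n(s)|$ has bounded second moments. A positive value of $L_n(g)$ requires $r^\gamma\le2Z_n^*/\sqrt n$. So $\Delta_n\le(2Z_n^*)^{1+1/\gamma}n^\alpha$, and $E\Delta_n=O(n^\alpha)$.

The choice $r=n^{\alpha-1/2}$ gives $\Delta_n\ge n^\alpha(2Z_n(s_r)-1)$, and $Z_n(s_r)$ tends in law to $N(0,\sigma^2)$. Since $L_n(\hat g)\le2\sqrt n\|\hat g\|Z_n^*$, the lower bound follows. For $\alpha=1/2$, delete the terms $r^\gamma$ and $nr^{1+\gamma}$, and use a fixed $r>0$ in the lower bound.
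\end{proof}

Theorem \ref{rate} needs both an unbounded noise and a bounded model. Let $X$ be uniform on $[0,1]$. If $\eps\le b$, the functions $2b\one_A$, with $A$ a finite union of intervals, give $\Delta_n=0$ and $\rho_n=2b$. Under H, let $\G$ consist of $0$ and the functions $b_j\one_A$, with $A$ a dyadic interval of length $2^{-j}$. Take $b_j\ge2^j$ so large that, with probability at least $1-2^{-j}$, no running mean of the noise in any of these intervals exceeds $b_j/2$. Then $\sup_n\Delta_n<\infty$ almost surely, by the Borel--Cantelli lemma and the law of large numbers. The intervals that contain no input give $\rho_n=\infty$.

\subsection{Approximation of the LSE}
\begin{definition}\label{index}
An \emph{index set} is a nonempty compact subset $\D$ of the unit sphere of $\mathcal L^2(Q)$ such that:
\begin{itemize}
\item $W$ has a continuous version on $\D$;
\item for each $d\in\D$ there are $g_s\in\G$ with $\|g_s/s-d\|\to0$ as $s\downarrow0$.
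\end{itemize}
The model \emph{obeys the limit theorem} with index set $\D$ if (\ref{limit}) holds.
\end{definition}

We do not assume that $\D$ contains all the limits of the $d_f$. Let $\T=\{sd:s\ge0,\ d\in\D\}$. We extend each $w\in C(\D)$ to $\T$ by positive homogeneity, and put
\[
\Lambda(w)=\sup_{d\in\D}w(d)_+^2=\sup_{h\in\T}\big(2w(h)-\|h\|^2\big).
\]
Almost surely $2W(h)-\|h\|^2$ has a unique maximizer $\hat h$ in $\T$, by Lemma 2.6 of \cite{KP}, and $\Lambda(W)=\|\hat h\|^2$.

The support of the law of $W$ in $C(\D)$ is the closure of its Cameron--Martin space (Theorem 3.6.1 of \cite{Bog}). It is thus a closed linear subspace containing $d\mapsto Q(hd)$ for every $h\in\mathcal L^2(Q)$.

Below, convergence of $W_n$ refers to countably many coordinates. These comprise a dense subset of $\D$ and the other fixed functions that occur in the argument. By the Cauchy--Schwarz inequality and the law of large numbers, if $h_n\to h$ in $\mathcal L^2(Q)$ is a nonrandom sequence, then
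\begin{equation}\label{lan}
L_n(h_n/\sqrt n)=2W_n(h)-\|h\|^2+o_P(1).
\end{equation}
The next lemma gives one half of (\ref{lan}) for random sequences. Its proof uses a second sample to move the maximizer to the point under study.

\begin{lemma}\label{second}
Suppose that the model obeys the limit theorem.
\begin{enumerate}
\item[(a)] $(\Delta_n,W_n)\Rightarrow(\Lambda(W),W)$.
\item[(b)] Let $g_n\in\G$ depend on the first $n$ observations. Suppose that along a subsequence $(\sqrt ng_n,L_n(g_n),W_n)\Rightarrow(h,L,W)$, with the first coordinate in $\mathcal L^2(Q)$ and the second in $[-\infty,\infty]$. If $h\in\T$ almost surely, then $L\le2W(h)-\|h\|^2$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $h\in\T$ is a limit of elements of $\sqrt n\G$. By (\ref{lan}), any subsequential limit $(\Delta,W)$ satisfies $\Delta\ge\Lambda(W)$. The two sides have the same law, so they are equal almost surely.

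(b) Let $L_n'$ and $W_n'$ be computed from observations $n+1,\dots,2n$. Conditioning on the first sample and using (\ref{lan}), we see that $(W_n',L_n'(g_n))$ converges, jointly with the other variables, to $(W',2W'(h)-\|h\|^2)$. Here $W'$ is a copy of $W$ independent of $(h,L,W)$. Now $L_n(g_n)+L_n'(g_n)\le\Delta_{2n}$ and $W_{2n}=(W_n+W_n')/\sqrt2$. By (a),
\[
L+2W'(h)-\|h\|^2\le\tfrac12\Lambda(W+W')\qquad\text{almost surely.}
\]
Given $(h,L,W)$, this is a closed condition on $W'\in C(\D)$, so it holds on the whole support of $W'$. That support almost surely contains the function $d\mapsto2Q(hd)-W(d)$. With this function in place of $W'$, the left side is $L+3\|h\|^2-2W(h)$ and the right side is $2\|h\|^2$.
\end{proof}

We also need an elementary consequence of H.

\begin{lemma}\label{tau}
For every $u\ge0$,
\[
\tau(u):=\inf\{P(\langle\eps,v\rangle>u):n\ge1,\ v\in\R^n,\ |v|=1\}>0 .
\]
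\end{lemma}
\begin{proof}
Take a minimizing sequence. If $\max_t|v_t|\to0$ along a subsequence, Lindeberg's theorem gives a normal limit. Otherwise some coordinate satisfies $|v_t|\ge c>0$. The sum of the other terms exceeds $-2\sigma$ with probability at least $3/4$. Independently of this, $v_t\eps_t>u+2\sigma$ with probability at least $\min_\pm P(\pm\eps>(u+2\sigma)/c)>0$.
\end{proof}

\begin{theorem}\label{lse}
Suppose that a bounded model obeys the limit theorem with index set $\D$. Then:
\begin{enumerate}
\item[(a)] $\operatorname{dist}(d_f,\D)\to0$ as $\|f-f_0\|\to0$;
\item[(b)] for every LSE, $\sqrt n(\hat f-f_0)\Rightarrow\hat h$ in $\mathcal L^2(Q)$, jointly with $W_n\Rightarrow W$. In particular $n\|\hat f-f_0\|^2=\Delta_n+o_P(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a sequence in $\G$ with positive norms tending to $0$. After extracting a subsequence, we can index it by sample sizes $n$ so that $h_n=\sqrt ng_n$ has norm tending to $1$ and converges weakly to some $h$. It suffices to show that $r_n=h_n-h$ tends to $0$ in norm and that $h\in\D$.

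Suppose that $\|r_n\|\ge a>0$ along a subsequence. Put
\[
\xi_n=L_n(g_n)-2W_n(h)=2W_n(r_n)-|g_n|_n^2=\frac1{\sqrt n}\sum_t\zeta_n(X_t,\eps_t),
\]
where $\zeta_n=2\eps r_n-h_ng_n$. The means $E|\xi_n|$ are bounded, so we may assume that $(\xi_n,W_n)\Rightarrow(\xi,W)$. Lemma \ref{second}(a) gives
\begin{equation}\label{xi}
\xi\le\Lambda(W)-2W(h)<\infty .
\end{equation}
We show that $\xi$ is independent of $W$ and not bounded above, which contradicts (\ref{xi}).

For $\lambda\in\R$ and $\psi\in\mathcal L^2(Q)$, let
\[
\alpha_n=\sqrt n\big(e^{i\lambda\zeta_n/\sqrt n}-1\big),\qquad\beta_n=\sqrt n\big(e^{i\eps\psi/\sqrt n}-1\big).
\]
Then $\beta_n\to i\eps\psi$ in $\mathcal L^2$. The sequence $\alpha_n-2i\lambda\eps r_n$ is bounded in $\mathcal L^2$ and tends to $0$ in probability, hence weakly. So $\alpha_n\to0$ weakly. Using $|z^n-z'^n|\le n|z-z'|$ in the unit disc, we get
\[
\big|Ee^{i\lambda\xi_n+iW_n(\psi)}-Ee^{i\lambda\xi_n}Ee^{iW_n(\psi)}\big|\le|E\alpha_n\beta_n-E\alpha_nE\beta_n|\to0 .
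\]
This proves the independence.

Next, $\operatorname{Var}|g_n|_n^2\le B^2\|h_n\|^2$. So the variables $Q_nr_n^2\le2|g_n|_n^2+2Q_nh^2$ are uniformly integrable, and their means are at least $a^2$. Hence there are $c>0$ and $M$ such that the event $\{Q_nr_n^2\ge a^2/4,\ |g_n|_n^2\le M\}$ has probability at least $c$. Conditioning on the inputs gives
\[
P(\xi_n>u)\ge c\,\tau\big((u+M)/a\big)\qquad(u\ge0).
\]
So $\xi$ is not bounded above.

Therefore $h_n\to h$ in norm, $\|h\|=1$, and $2W(h)-1\le\Lambda(W)$ almost surely. This inequality extends to the support of $W$ in $C(\D\cup\{h\})$. At the function $d\mapsto Q(hd)$ it gives $\sup_{d\in\D}Q(hd)\ge1$. Thus $h\in\D$.

(b) By Theorem \ref{rate}, $\sqrt n\|\hat g\|=O_P(1)$. By (a), the distance from $\sqrt n\hat g$ to $\T$ tends to $0$ in probability. Closed bounded subsets of $\T$ are compact. So every subsequence has a further one along which
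\[
(\sqrt n\hat g,L_n(\hat g),W_n)\Rightarrow(h,\Lambda(W),W),\qquad h\in\T .
\]
Lemma \ref{second}(b) gives $\Lambda(W)\le2W(h)-\|h\|^2$, that is, $h=\hat h$.
\end{proof}

Taking for $\D$ the unit sphere of a linear space gives a converse of Wilks' theorem.

\begin{corollary}
Consider a bounded model with parameter in a subset of $\R^D$. Suppose that $\theta\mapsto f_\theta\in\mathcal L^2(Q)$ has an injective derivative at an interior point representing $f_0$, and let $\psi_1,\dots,\psi_D$ be an orthonormal basis of its range. If $\Delta_n\Rightarrow\sigma^2\chi^2_D$, then every LSE satisfies
\[
\Big\|\sqrt n(\hat f-f_0)-\sum_{i=1}^DW_n(\psi_i)\psi_i\Big\|=o_P(1).
\]
\end{corollary}

\section{Necessity of the Donsker property for $\Sc$}
We first show that the denominator in (\ref{ryn}) cannot hide a divergence of the numerator. A function $d\in\Sc$ with a very large value of $Q_nd^2$ is, after rescaling, almost invisible on a fresh sample. A longer sample then splits into many blocks, each with a function of its own. The next lemma shows that one of these functions fits the noise.

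\begin{lemma}\label{blocks}
For every $u\ge0$ there is a $K$ with the following property. Let $I_1,\dots,I_K$ be disjoint sets of indices, and let $v_1,\dots,v_K\in\R^N$ satisfy $|v_k|_{I_k}=1$ and $|v_k|\le2$. Then $P(\max_k\langle\eps,v_k\rangle>u)\ge1/2$.
\end{lemma}
\begin{proof}
Choose $j$ with $(1-\tau(u+12\sigma))^{j/2}\le1/4$, and take $K>3j^2$. Over the subsets $J\subset\{1,\dots,K\}$ of size $j$, the average of
\[
\sum_{k,l\in J,\ k\ne l}|v_k|_{I_l}^2
\]
is at most $3j^2/(K-1)\le1$. Fix a $J$ for which this sum is at most $1$.

For $k\in J$, write $\langle\eps,v_k\rangle=\alpha_k+\beta_k+\gamma_k$. The three terms come from $I_k$, from the other blocks of $J$, and from the remaining indices. By Chebyshev's inequality, $\max_k|\beta_k|>6\sigma$ has probability at most $1/36$, and $P(\gamma_k<-6\sigma)\le1/12$. So, outside an event of probability at most $1/6$, at least $j/2$ of the $\gamma_k$ are at least $-6\sigma$.

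The $\alpha_k$ are independent of each other and of the $\gamma_k$. Hence the probability that none of these $j/2$ indices has $\alpha_k>u+12\sigma$ is at most $1/4$. Finally, $1/36+1/6+1/4<1/2$.
\end{proof}

\begin{theorem}\label{tight}
For any model, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $T_n=O_P(1)$;
\item[(ii)] $\sup_{d\in\Sc}|W_n(d)|=O_P(1)$.
\end{enumerate}
When they hold, $\Sc$ is totally bounded, $\sup_\Sc Q_nd^2=O_P(1)$ and $\sqrt n\rho_n=O_P(1)$.
\end{theorem}
\begin{proof}
Assume (i). Since $\sup_\Sc W_n^2\le T_n\sup_\Sc Q_nd^2$, it suffices to prove that the last factor is $O_P(1)$. If it is not, there is an $\eta>0$ such that for every integer $K$ some $n$ satisfies
\[
P\Big(\sup_{d\in\Sc}Q_nd^2>K\Big)\ge\eta .
\]
Split a sample of size $N=Kn$ into $K$ blocks of size $n$. Call a block $I$ \emph{good} if some $g\in\R\Sc$ has $|g|_I=1$ and $|g|_N\le2$. This depends only on the inputs.

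With probability at least $\eta$, we can select $d$ as a function of $(X_t)_{t\in I}$ with $|d|_I^2>N$. Then $g=d/|d|_I$ has $\|g\|^2<1/N$. By Markov's inequality, $|g|_{I^c}^2\le3$ with conditional probability at least $2/3$. So each block is good with probability at least $\eta/2$. Consequently, with probability at least $\eta/4$, at least $\eta K/4$ blocks are good.

Given $u$, take $K$ large and apply Lemma \ref{blocks} conditionally on the inputs. We obtain $P(T_N>u^2/4)\ge\eta/8$. Since $u$ is arbitrary, this contradicts (i).

The other direction uses standard tools. Assume (ii). By Hoffmann-J{\o}rgensen's inequality, $\sup_nE\sup_\Sc|W_n|<\infty$ (Section 10.1 of \cite{LT}). The central limit theorem bounds $E\max|W|$ uniformly over finite subsets of $\Sc$, so $\Sc$ is totally bounded by Sudakov's inequality. Hence there is a $b$ with $Q\min(d^2,b)\ge1/2$ on $\Sc$.

Symmetrization and Jensen's inequality give $E\sup_\Sc|\sum_te_td(X_t)|=O(\sqrt n)$. By contraction, the class $\{\min(d^2,b):d\in\Sc\}$ is Glivenko--Cantelli. Therefore $\inf_\Sc Q_nd^2\ge1/2-o_P(1)$, which gives (i). Finally, if $g=\|g\|d$ and $L_n(g)\ge0$, then $\sqrt n\|g\|\le2|W_n(d)|/Q_nd^2$.
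\end{proof}

The theorem fails for bounded noise. Let $X$ be uniform on $(0,1]$, and let $\Sc$ consist of the functions $1+M\one_{\{s\}}$, with $M\in\R$ and $0<s\le1$. Then $\sup_\Sc|W_n|=\infty$ unless all the $\eps_t$ vanish. Yet $T_n$ is tight, because fitting a single observation gains a bounded amount.

We now characterize the limit theorem. For $R>0$, let
\[
\Hn(R)=\{\sqrt ng:g\in\G,\ \sqrt n\|g\|\le R\}.
\]

\begin{theorem}\label{iff}
Suppose that the model is conic, or that it is bounded and $\eps$ is symmetric. Let $\D$ be an index set. The model obeys the limit theorem with index set $\D$ if and only if the following three conditions hold:
\begin{description}
\item[D-1] $\sqrt n\rho_n=O_P(1)$;
\item[D-2] $\operatorname{dist}(d_f,\D)\to0$ as $\|f-f_0\|\to0$;
\item[D-3] for all $R,a>0$,
\[
\lim_{\eta\to0}\limsup_nP\Big(\sup_{h,h'\in\Hn(R),\ \|h-h'\|\le\eta}|W_n(h-h')|>a\Big)=0 .
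\]
\end{description}
\end{theorem}
\begin{proof}
Fix $R$ and write $\Hn=\Hn(R)$. Call an array $\xi_{n,j}$ \emph{negligible} if
\[
\lim_j\limsup_nP(\xi_{n,j}>a)=0\qquad\text{for every }a>0 .
\]
Let $(\psi_i)$ be dense in $\T$, and let $\Pi_jh$ be the first point of $\{\psi_1,\dots,\psi_j\}$ nearest to $h$. Under D-2,
\[
\eta_j:=\limsup_n\sup_{h\in\Hn}\|h-\Pi_jh\|\to0\qquad(j\to\infty).
\]
Under D-2, condition D-3 is equivalent to the negligibility, for every $R$, of
\begin{equation}\label{net}
\sup_{h\in\Hn}|W_n(h-\Pi_jh)|.
\end{equation}
Indeed, each $\psi_i$ is a limit of nonrandom elements of $\sqrt n\G$, so D-3 with radius $R+1$ controls (\ref{net}). The reverse implication follows from the convergence of $(W_n(\psi_i))_{i\le j}$ and the uniform continuity of $W$ on bounded subsets of $\T$.

We shall also consider
\begin{equation}\label{quad}
\sup_{h\in\Hn}Q_n(h-\Pi_jh)^2 .
\end{equation}
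If (\ref{quad}) is negligible, the triangle inequality and the law of large numbers give
\begin{equation}\label{lln}
\sup_{h\in\Hn}\big|Q_nh^2-\|h\|^2\big|=o_P(1).
\end{equation}

\emph{Sufficiency.} If (\ref{quad}) exceeds $a^2$, then (\ref{net}) exceeds $a$ with probability at least $\tau(1)$, given the inputs. So (\ref{quad}) is negligible and (\ref{lln}) holds. Hence
\[
\sup_{h\in\Hn}L_n(h/\sqrt n)-\max_{i\le j}\big(2W_n(\psi_i)-\|\psi_i\|^2\big)
\]
is negligible. By D-1, the first term equals $\Delta_n$ with probability close to $1$ when $R$ is large. By (\ref{lan}), the second term is at most $\Delta_n+o_P(1)$. Letting $n$, $j$ and $R$ tend to infinity in that order gives (\ref{limit}).

\emph{Necessity of D-1 and D-2.} For bounded models these are Theorems \ref{rate} and \ref{lse}. For conic models, D-1 follows from Theorem \ref{tight}. Also, each $h\in\Sc$ then satisfies $2W(h)-1\le\Lambda(W)$ by Lemma \ref{second}(a), so $h\in\D$ as at the end of the proof of Theorem \ref{lse}(a).

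\emph{A bound on the empirical norms.} We claim that
\begin{equation}\label{upper}
\sup_{h\in\Hn}Q_nh^2=O_P(1).
\end{equation}
For conic models this is in Theorem \ref{tight}. For bounded models, take $N=\lceil2n/q\rceil$ and a $q$-subset $I$ of $\{1,\dots,N\}$. Then $\#I\ge n$ with probability tending to $1$. If $g$ is selected from $(X_t)_{t\in I}$ with $n\|g\|^2\le R^2$, then $|g|_{I^c}^2\le2NR^2/n$ with conditional probability at least $1/2$. Thus
\[
P\Big(\sup_{\Hn}Q_nh^2>x+2NR^2/n\Big)\le2P(\Gamma_N>x)+o(1).
\]
The variables $\Gamma_N$ of (\ref{gamma}) are controlled, hence tight. This proves (\ref{upper}).

\emph{Necessity of D-3.} We first show that
\begin{equation}\label{onesided}
\sup_{h\in\Hn}\big(2W_n(h-\Pi_jh)-Q_nh^2+\|h\|^2\big)
\end{equation}
is negligible. Fix $j$, and suppose that (\ref{onesided}) exceeds $a$ with probability at least $c$ for infinitely many $n$. Select a witness $h_n=\sqrt ng_n$ on this event, and put $h_n=0$ elsewhere. On the event,
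\[
L_n(g_n)>2W_n(\Pi_jh_n)-\|h_n\|^2+a .
\]
By D-2, along a subsequence, $(h_n,\Pi_jh_n,L_n(g_n),W_n)\Rightarrow(h,\psi,L,W)$. Here $h,\psi\in\T$, $\|h\|\le R$ and $\|h-\psi\|\le\eta_j$. With probability at least $c$ we have $L\ge2W(\psi)-\|h\|^2+a$, and then Lemma \ref{second}(b) gives $W(h)-W(\psi)\ge a/2$. By the continuity of $W$, this is impossible for fixed $a,c>0$ and large $j$.

Next, suppose that the inputs satisfy $\sup_{\Hn}Q_nh^2\le M$ and that (\ref{quad}) exceeds $a^2$. Select $h$ with $Q_n(h-\Pi_jh)^2>a^2$. With conditional probability at least $\tau(M/a)$ we have $W_n(h-\Pi_jh)>M$, and then (\ref{onesided}) exceeds $M$. Together with (\ref{upper}), this shows that (\ref{quad}) is negligible. So (\ref{lln}) holds, and (\ref{onesided}) shows that $\sup_{\Hn}W_n(h-\Pi_jh)$ is negligible.

It remains to treat the opposite sign. If the noise is symmetric, replace $\eps$ by $-\eps$. If the model is conic, then $\Hn$ is symmetric, and so is $\T$ because $\D=\overline\Sc$. The argument above then applies to the maps $h\mapsto-\Pi_j(-h)$. In both cases (\ref{net}) is negligible.
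\end{proof}

\begin{corollary}\label{donsker}
A conic model obeys the limit theorem for some index set if and only if $\eps\Sc$ is a Donsker class. The index set is then $\overline\Sc$.
\end{corollary}
\begin{proof}
Here $\Hn(R)=[0,R]\cdot\Sc$ for all $n$. Conditions D-2 and D-3 give total boundedness and asymptotic equicontinuity, that is, the Donsker property. Conversely, if $\eps\Sc$ is Donsker, then $\overline\Sc$ is an index set and D-2 and D-3 hold. Condition D-1 follows from Theorem \ref{tight}.
\end{proof}

Tightness is strictly weaker than the limit theorem. Let $X$ be uniform on $(0,1]$, and consider the conic model generated by $d_s=1+s^{-1/2}\one_{\{s\}}$, $0<s\le1$. Then
\[
\sup_s|W_n(d_s-1)|=\max_t|\eps_t|(nX_t)^{-1/2}
\]
is tight but does not tend to $0$. So $\Delta_n$ is tight, $\eps\Sc$ is not Donsker, and $\Delta_n$ does not converge to $\sigma^2\chi_1^2$.

\section{Application to regression with neural networks}
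\subsection{The model}
Let $Q$ be a law on $\R^p$; all functions are restricted to its support. Let $\phi$ be any continuous transfer function. Let $\Omega\subset\R^{p+1}$ be a Borel set of weights $(w,b)$ for which $\phi(w^Tx+b)\in\mathcal L^2(Q)$. The networks with $k$ hidden units form the family
\[
\F_k=\Big\{\beta+\sum_{i=1}^ka_i\phi(w_i^Tx+b_i):\ \beta,a_i\in\R,\ (w_i,b_i)\in\Omega\Big\}.
\]
For $f_0\in\F_{k_0}$ and $k\ge k_0$, write $\Delta_n^{(k)}$ for the difference of SSE and $\Sc_k$ for the set of generalized derivative functions.

If $\phi$ is bounded and $\beta,a_i$ are restricted to a bounded set, as in \cite{Ryn}, the model is bounded and Theorems \ref{rate} and \ref{lse} apply directly. We now leave the output weights free.

\subsection{Tightness of the difference of SSE}
A difference of two networks is a wider network. Because of this, the gap between tightness and the Donsker property disappears when the width is allowed to vary.

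\begin{theorem}
If $\Delta_n^{(2k+2k_0)}=O_P(1)$, then $\eps\Sc_k$ is a Donsker class. Moreover, the following statements are equivalent:
\begin{enumerate}
\item[(i)] for one true network, the difference of SSE is tight at every width;
\item[(ii)] for every true network, the difference of SSE is tight at every width;
\item[(iii)] for every true network and every width $k$, $\eps\Sc_k$ is Donsker;
\item[(iv)] for $f_0=0$, the model obeys the limit theorem at every width.
\end{enumerate}
When they hold, $\|\hat f-f_0\|=O_P(n^{-1/2})$ for every true network and every width.
\end{theorem}
\begin{proof}
Let $\mathcal U_m$ be the set of members of $\F_m$ with norm $1$. By continuity, a network with norm $0$ vanishes on the support of $Q$. So $f_0+\F_m$ is a conic model, with generalized derivative functions $\mathcal U_m$, and it is contained in $\F_{m+k_0}$. By Theorem \ref{tight}, tightness of $\Delta_n^{(m+k_0)}$ implies that
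\begin{equation}\label{um}
\mathcal U_m\text{ is totally bounded and }\sup_{\mathcal U_m}|W_n|=O_P(1).
\end{equation}
Take $m=2k+k_0$. Then $\Sc_k\subset\mathcal U_m$, and $d-d'\in\F_m$ for all $d,d'\in\Sc_k$. Therefore
\[
|W_n(d)-W_n(d')|\le\|d-d'\|\sup_{\mathcal U_m}|W_n|.
\]
This gives asymptotic equicontinuity on the totally bounded set $\Sc_k$, and proves the first statement.

Under (i), property (\ref{um}) holds for every $m$. It does not involve $f_0$, so (iii) follows. By (\ref{ryn}) and Theorem \ref{tight}, (iii) implies (ii) and the rate of the LSE. Clearly (ii) implies (i). Finally, the models are conic when $f_0=0$, so (iii) implies (iv) by Corollary \ref{donsker}, and (iv) implies (i).
\end{proof}

\end{document}
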